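# Learning Bayesian Networks by Counting Candidate Parents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Talvitie and Parviainen (2020) showed that a Bayesian network with $n$ nodes and unknown treewidth $k$ can be learned in $O(n^{k+4})$ time from $O(n^{k+3})$ independence tests, each conditioning on at most $k+1$ variables. Their proof builds a tree decomposition by simulating a cops-and-a-robber game. We give a short proof that does without this construction: try all conditioning sets in order of size, and stop once the results show that no node has more parents than the current size. The argument also improves the bounds to $O(n^{d+2})$ time and tests, with conditioning sets of size at most $d$, where $d\le k$ is the unknown maximum in-degree.

**Keywords:** Bayesian networks; Structure learning; Constraint-based methods; Treewidth; In-degree.

## 1. Introduction

A Bayesian network describes the conditional independencies of a distribution by a directed acyclic graph (DAG). *Constraint-based* learning recovers this graph, up to Markov equivalence, from independence tests. Its cost is measured by the running time, the number of tests and the size of the conditioning sets. The last measure matters because tests with large conditioning sets need a lot of data.

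Talvitie and Parviainen (2020, Theorem 5 and Section 1) bounded all three measures in terms of the treewidth $k$ of the network: $O(n^{k+4})$ time, $O(n^{k+3})$ tests, and conditioning sets of size at most $k+1$. If $k$ were given, this would be easy. No node has more than $k$ parents, so trying all conditioning sets of size at most $k$ separates every non-adjacent pair. But $k$ is not given, and the algorithm must recognize when it has tested enough. Their algorithm does so by finding an optimal tree decomposition of the unknown moral graph. This takes the game characterization of treewidth and the monotonicity theorem of Seymour and Thomas (1993), two lemmas that translate tests into connectivity in the moral graph, and a memoized recursion over game positions.

We show that it is enough to count possible parents. Two parents of a node $v$ can be separated only by a set that avoids $v$. We call a set of current neighbors of $v$ a *candidate* if the separators found so far are consistent with this rule. True parent sets are always candidates, so counting candidates never stops the search too early. Once the skeleton is correct, no candidate is larger than the maximum in-degree $d$, so the search does not stop too late either.

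These two observations give our main result (Theorem 5): without knowing $d$ or $k$, one can learn the structure in $O(n^{d+2})$ time from at most $n^{d+2}$ tests with conditioning sets of size at most $d$. As $d\le k$, this implies all three bounds of Talvitie and Parviainen. The only result we use without proof is Meek's theorem on edge orientation, which is also the last step of their proof.

### 1.1 Related Work

Deleting edges with conditioning sets of increasing size, storing the separators, and reading v-structures from them is the scheme of the PC algorithm (Spirtes et al., 2000). PC stops according to the number of neighbors of a node, which can be $n-1$ even in a tree. Our contribution is a different stopping rule and its analysis.

The idea of stopping according to a count of parents is not new. The RAI algorithm of Yehezkel and Lerner (2009) alternates tests with edge orientation, and exits when the nodes have too few potential parents. Closest to our result is the score-based SE-GES algorithm of Chickering (2020), which raises the order of its operators step by step. In the large-sample limit, it recovers a network of maximum in-degree $d$ using scores that condition on at most $d$ variables. That guarantee comes from an analysis of greedy search through equivalence classes. Our rule is read directly from the stored separators, so we have no intermediate orientations or equivalence classes to justify.

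Mokhtarian et al. (2020) and Franquesa Monés et al. (2026) bound the number of tests in terms of the in-degree and of the largest undirected clique of the CPDAG, respectively. The former start from the Markov boundaries and the latter condition on ancestrally closed sets; both can be large when the treewidth is small. Our Lemma 3 is similar in spirit to the lemma of Mokhtarian et al. that the Markov boundary of a removable node has size at most $d$. Finally, Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what can be learned when a limit on the conditioning set size is fixed in advance.

## 2. Preliminaries

Everything in this section is standard. We include the short proofs for completeness.

### 2.1 Bayesian Networks

Let $G=(N,A)$ be a DAG with $n=|N|\ge 2$. We write $A_v$ for the parent set of $v$ and put $d=\max_v |A_v|$. The *skeleton* of $G$ is its underlying undirected graph. A *topological order* lists every node after its parents.

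An interior node of a path is a *collider* if both of its arcs on the path point to it. A set $S$ *blocks* a path if some interior non-collider is in $S$, or if some collider is outside $S$ and has no descendant in $S$. A set $S\subseteq N\setminus\{u,v\}$ *d-separates* $u$ and $v$ if it blocks every path between them.

We use the same model as Talvitie and Parviainen. The distribution factorizes according to $G$ and is faithful to it, and the learner has an exact independence oracle. That is, $\mathrm{IndTest}(u,S,v)$ returns true exactly when $S$ d-separates $u$ and $v$ in $G$. A query takes unit time, and the learner is given only $N$ and the oracle.

We need two facts about d-separation (Verma and Pearl, 1990; Spirtes et al., 2000).

**(F1)** *No set d-separates two adjacent nodes. Any two non-adjacent nodes are d-separated by a set of size at most $d$.*

A single arc cannot be blocked, which gives the first claim. For the second, let $u$ precede $v$ in a topological order. We check that $A_v$ blocks every path from $v$ to $u$. If the first arc points to $v$, then the second node is an interior non-collider in $A_v$. Otherwise the path has a collider, since $u$ is not a descendant of $v$. The first collider is a descendant of $v$, so by acyclicity neither it nor any of its descendants is in $A_v$.

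**(F2)** *Suppose that $a$ and $b$ are both adjacent to $v$, and that $S$ d-separates $a$ and $b$. Then $v\notin S$ if and only if $a\to v\leftarrow b$.*

Indeed, $S$ must block the path $a,v,b$. This requires $v\notin S$ if $v$ is a collider, and $v\in S$ if it is not.

A *v-structure* is a configuration $a\to v\leftarrow b$ with $a$ and $b$ non-adjacent. DAGs with the same d-separations are *Markov equivalent*. The object to be learned is the *completed partially directed acyclic graph (CPDAG)* of $G$. It is the skeleton with an edge directed whenever all DAGs equivalent to $G$ agree on its direction.

**(F3)** (Meek, 1995) *Start from the skeleton of $G$ with exactly the arcs of the v-structures directed. Applying the following rules until none applies yields the CPDAG of $G$.*

1. *If $a\to b - c$, and $a$ and $c$ are non-adjacent, orient $b\to c$.*
2. *If $a\to b\to c$ and $a - c$, orient $a\to c$.*
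3. *If $a-b$, $a-c\to b$ and $a-c'\to b$, where $c$ and $c'$ are distinct and non-adjacent, orient $a\to b$.*

### 2.2 Treewidth

A *tree decomposition* of an undirected graph is a tree whose vertices are node sets, called *bags*. Every node and every edge must lie in some bag, and the bags containing any given node must form a subtree. The *treewidth* is the least $k$ for which there is a decomposition with bags of size at most $k+1$. The *moral graph* $H$ of $G$ is the undirected graph on $N$ obtained by making each set $A_v\cup\{v\}$ a clique. From now on, $k$ is the treewidth of $H$. We use only one property of it.

**(F4)** $d\le k$.

Since $H$ has a clique of size $d+1$, it suffices to recall why every clique lies in a bag. Root the tree, and let $B_x$ be the bag closest to the root that contains $x$. Choose $x$ in the clique with $B_x$ deepest. Any other member $y$ shares a bag $B$ with $x$. Both $B_x$ and $B_y$ are on the path from $B$ to the root, so $B_x$ lies between $B$ and $B_y$. Hence $y\in B_x$.

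## 3. Algorithm

The algorithm first learns the skeleton, together with a separator for each non-adjacent pair (Section 3.1). It then orients the edges in the usual way, with no further queries (Section 3.2).

### 3.1 Learning the Skeleton

We maintain an undirected graph $U$ on $N$, initially complete. In round $j=0,1,2,\dots$ we try all conditioning sets of size $j$. When a set d-separates the ends of an edge $\{a,b\}$ of $U$, we delete the edge and store the set as $S_{ab}=S_{ba}$. Thus every non-adjacent pair of $U$ has a stored separator, and by (F1), $U$ always contains the skeleton of $G$.

**Definition 1 (Candidate)** *A set $C$ of neighbors of $v$ in $U$ is a* candidate *for $v$ if $v\notin S_{ab}$ for all distinct $a,b\in C$ that are non-adjacent in $U$.*

We stop after round $j$ if there is no candidate of size $j+1$, which we check by brute force. Algorithm 1 gives the pseudocode.

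**Algorithm 1**

```
U ← complete undirected graph on N
for j = 0, 1, 2, ...
    for each pair {a,b} ⊆ N and each S ⊆ N \ {a,b} with |S| = j
        if {a,b} is an edge of U and IndTest(a, S, b) = true
            delete {a,b} from U
            S_ab ← S
    if no node has a candidate of size j + 1
        return U and the stored separators
```

The next two lemmas determine when the algorithm stops.

**Lemma 2** *At the end of every round, every subset of $A_v$ is a candidate for $v$.*

**Proof** The parents of $v$ are neighbors of $v$ in $U$, because $U$ contains the skeleton. If two parents $a$ and $b$ are non-adjacent in $U$, then $S_{ab}$ d-separates them, so $v\notin S_{ab}$ by (F2). ■

**Lemma 3** *If $U$ is the skeleton of $G$, then every candidate has size at most $d$.*

**Proof** Let $C$ be a candidate for $v$, and let $w$ be the last node of $C\cup\{v\}$ in a topological order of $G$. It suffices to show that $w$ is adjacent to the other $|C|$ nodes of this set, since they are then all parents of $w$.

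This is clear if $w=v$. Otherwise $w\in C$, and $G$ has the arc $v\to w$. If some $a\in C\setminus\{w\}$ were non-adjacent to $w$, then (F2) would give $v\in S_{aw}$, contrary to Definition 1. ■

Some node has $d$ parents, so by Lemma 2 the algorithm does not stop in any round $j<d$. By the end of round $d$, it has tried all sets of size at most $d$ on every remaining edge, so $U$ is the skeleton by (F1). Lemma 3 then shows that there is no candidate of size $d+1$. Hence the algorithm stops exactly in round $d$ and returns the skeleton.

It remains to count. Round $j$ examines $\binom n2\binom{n-2}{j}$ choices of $(\{a,b\},S)$, with at most one query for each. It also examines at most $n\binom{n-1}{j+1}$ choices of $(v,C)$. Both numbers are at most $n^{j+2}/j!$. If $U$ is stored as an adjacency matrix and sets as lists, each choice is generated and checked in $O((j+1)^3)$ time. As $(j+1)^3/j!$ is bounded, round $j$ takes $O(n^{j+2})$ time. It makes at most $n^{j+2}/2$ queries. Since $\sum_{j=0}^{d}n^{j+2}\le 2n^{d+2}$, we have proved the following.

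**Theorem 4** *Algorithm 1 returns the skeleton of $G$ and a d-separating set for every non-adjacent pair. It runs in $O(n^{d+2})$ time and makes at most $n^{d+2}$ queries, each with a conditioning set of size at most $d$.*

### 3.2 Postprocessing

If the skeleton has no edges, it is already the CPDAG. So assume that $d\ge1$, and let $m\le dn$ be the number of edges.

For each path $a-v-b$ of the skeleton with $a$ and $b$ non-adjacent, we orient $a\to v\leftarrow b$ if $v\notin S_{ab}$. By (F2), this directs exactly the arcs of the v-structures. It takes $O(dn^3)$ time.

We then apply the rules of (F3) to obtain the CPDAG. In each rule, two of the edges cover all the nodes involved; in the third rule these are $a-c$ and $c'\to b$. Scanning all pairs of edges therefore finds an applicable rule, or shows that there is none, in $O(m^2)$ time. Each application directs one more edge, so the total time is $O(m^3)=O(d^3n^3)$.

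Since $d^3\le 8\cdot 2^{d-1}\le 8n^{d-1}$ for every integer $d\ge1$, the postprocessing takes $O(n^{d+2})$ time. Together with Theorem 4 and (F4), this proves the main result. All implied constants are independent of $d$ and $k$.

**Theorem 5** *Let $G$ have maximum in-degree $d$, and let its moral graph have treewidth $k$. Without knowledge of $d$ or $k$, the CPDAG of $G$ can be learned in $O(n^{d+2})$ time using at most $n^{d+2}$ independence queries, each with a conditioning set of size at most $d$. In particular, it can be learned in $O(n^{k+2})$ time using at most $n^{k+2}$ queries, each with a conditioning set of size at most $k$.*

## 4. Discussion

Compared with the theorem of Talvitie and Parviainen, Theorem 5 saves a factor of $n^2$ in the time bound, a factor of $n$ in the query bound, and one variable in the conditioning sets.

The last of these bounds cannot be lowered further. For $k\ge1$, take the nodes $1,\dots,k+2$ and all arcs $a\to b$ with $a<b$, except $1\to k+2$. This DAG has maximum in-degree $k$. Its moral graph has a decomposition with the two bags $N\setminus\{1\}$ and $N\setminus\{k+2\}$, so its treewidth is also $k$. By (F2), a set that d-separates the only non-adjacent pair must contain all the other $k$ nodes. Every query with a smaller conditioning set therefore returns false, just as it would for a complete DAG, which has a different CPDAG.

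The original algorithm also produces an optimal tree decomposition. If one is wanted, it can be computed afterwards without queries. The moral graph is the skeleton plus an edge between the two parents in each v-structure. For fixed $k$, the algorithm of Arnborg et al. (1987) finds an optimal decomposition of a given graph of treewidth $k$ in $O(n^{k+2})$ time.

Like the original theorem, our result concerns an exact oracle. We have not evaluated the stopping rule with statistical tests on finite data.
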